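# A Treewidth Threshold for the Schatten-$p$ Norm Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Schatten-$p$ norm ($0<p<1$) can be replaced by convex penalties on factor matrices, and the replacement is exact once the factors are as wide as the rank of an optimal solution. We ask how wide they must be in matrix completion when only the mask is known. For the nuclear norm, width $k+1$ suffices on every mask of treewidth $k$. We show that this fails for every $p<1$, and we determine what takes its place. Let $\nu$ be the total number of rows and columns. On forests the worst-case width is $\Theta_p(\log\nu)$, and a family of forests needs unbounded width exactly when it contains subdivisions of arbitrarily large binomial trees. For each treewidth $k\ge2$ the worst-case width grows as $\Theta(\sqrt{k\nu})$, so the Barvinok–Pataki bound is optimal up to a constant even on outerplanar masks. In contrast, width $O(p^{-1}k\log(2k/\epsilon))$ always reaches the optimal value within a factor $1+\epsilon$.

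## 1 Introduction

Low rank matrix completion is commonly posed with a spectral regularizer. Given data $M\in\mathbb R^{m\times n}$, a 0-1 mask $W$ and $\lambda>0$, one solves

$$\min_X\ \frac12\|W\odot(M-X)\|_F^2+\frac{\lambda}{p}\|X\|_{S_p}^p. \tag{1}$$

The choice $p=1$ gives the nuclear norm. Values $p<1$ are used because they follow the rank more closely.

To avoid large singular value decompositions (SVDs), Xu, Lin, and Zha (2017) replace (1) by

$$\min_{X_1,\dots,X_I}\ \frac12\Big\|W\odot\Big(M-\prod_{i=1}^I X_i\Big)\Big\|_F^2+\sum_{i=1}^I\frac{\lambda}{p_i}\|X_i\|_{S_{p_i}}^{p_i}, \tag{2}$$

where $I\ge2$, $\sum_i1/p_i=1/p$, and all inner dimensions equal the *width* $d$. The underlying identity was found independently by Shang, Liu, and Cheng (2016). Xu, Lin, and Zha prove that (1) and (2) are equivalent when $d$ is at least the rank of a solution of (1). Later surrogates carry the same condition (Fan et al. 2019; Giampouras et al. 2020). That rank is unknown when $d$ is chosen.

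The mask, however, is known, and for the nuclear norm it gives two safe widths. With $N$ observed entries, $\sqrt{2N}$ suffices (Barvinok 1995; Pataki 1998); see Bhojanapalli et al. (2018) for an algorithmic version. If the mask has treewidth $k$, then $k+1$ suffices, by a result on semidefinite completion (Laurent and Varvitsiotis 2014). Small treewidth also gives fast nuclear norm solvers (Gu and Song 2022), and the connectivity of the mask influences unregularized factorization (Bai, Zhao, and Zhang 2024).

Does the width $k+1$ remain safe for $p<1$? One would expect so, since lowering $p$ is meant to lower the rank. To our knowledge the question has not been considered. Our contributions are the following.

(a) At every treewidth $k\ge2$, the necessary width can have order $\sqrt{k(m+n)}$, which matches the general upper bound (Theorem 1).

(b) On forests, the worst-case width is logarithmic. For each individual forest, it is controlled from both sides by the largest subdivided binomial tree (Theorem 2).

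(c) On masks of bounded treewidth, the optimal singular values decay geometrically. The surrogate therefore approaches exactness exponentially fast in $d$ (Theorem 3).

## 2 Notations and Background

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $\|X\|_{S_p}^p=\sum_a\sigma_a^p$, and $q=1-p$. Unless stated otherwise, $0<p<1$. The surrogate rests on the following identity (Xu, Lin, and Zha 2017, Corollary 1). If $p_i>0$, $\sum_i1/p_i=1/p$ and $\operatorname{rank}X\le d$, then

$$\frac1p\|X\|_{S_p}^p=\min_{X=X_1\cdots X_I}\ \sum_i\frac1{p_i}\|X_i\|_{S_{p_i}}^{p_i}. \tag{3}$$

We identify the mask with a bipartite graph $G$. Its $\nu=m+n$ vertices are the rows and columns, and its $N\ge1$ edges are the observed entries.

**Definition 1 (Exact Width).** For $0<p\le1$, let $d_p(G)$ be the smallest $d$ for which (1) and (2) have the same minimum for all $M$ and all $\lambda>0$.

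By (3), this number does not depend on how $1/p$ is split. It can be read off from the constrained problem

$$\min_X\|X\|_{S_p}^p\quad\text{subject to}\quad W\odot X=W\odot M. \tag{4}$$

**Lemma 1.** *For $0<p\le1$, $d_p(G)$ is the largest $r$ such that, for some $M$, all solutions of (4) have rank at least $r$. Such matrices $M$ form an open set. If $G'$ is a subgraph of $G$, then $d_p(G')\le d_p(G)$.*

An *instance* is a mask together with data on its edges. A *configuration* $x$ assigns a vector $x_v$ to each vertex. It represents the matrix $X_{uv}=\langle x_u,x_v\rangle$, and it is *feasible* if $X$ matches the data. Put

$$T(x)=\frac12\sum_vx_vx_v^T,\qquad \Phi(x)=\operatorname{tr}T(x)^p .$$

A feasible configuration is *optimal* if it minimizes $\Phi$ over all dimensions. Its *rank* is the dimension of its span. On that span we define the weight matrix $\Theta=T(x)^{-q}$.

**Lemma 2.** *We have $\|X\|_{S_p}^p\le\Phi(x)$. Equality holds for the SVD configuration of $X=U\Sigma V^T$, formed by the rows of $U\Sigma^{1/2}$ and $V\Sigma^{1/2}$. Hence the SVD configuration of a solution of (4) is optimal. An optimal configuration spanning $\mathbb R^r$ also minimizes $\sum_v x_v^T\Theta x_v$ over feasible configurations in $\mathbb R^r$, with its own $\Theta$ held fixed.*

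The last assertion is the usual reweighting principle (Fazel, Hindi, and Boyd 2003).

## 3 Exact Width of the Schatten-$p$ Norm Surrogate

We first recall the two classical bounds.

**Proposition 1 (Treewidth Bound; Laurent and Varvitsiotis 2014).** *If $G$ has treewidth at most $k$, every configuration can be replaced by one in $\mathbb R^{k+1}$ with the same vector lengths and the same inner products on edges.*

Since $\Phi$ depends only on the lengths when $p=1$, this gives $d_1(G)\le k+1$.

**Proposition 2 (Barvinok–Pataki Bound).** *Every solution of (4) has rank $r$ with $r(r+1)/2\le N$.*

From treewidth two on, the second bound is essentially the truth.

**Theorem 1 (Treewidth at Least Two).** *Let $0<p<1$ and $k,\nu\ge2$. Over masks with $\nu$ vertices and treewidth at most $k$,*

$$\sqrt{(k-1)\nu}-2k\ \le\ \max_G d_p(G)\ \le\ \sqrt{2k\nu}.$$

*For every $r\ge1$ there is an outerplanar mask with $r^2+1$ vertices and $d_p(G)\ge r$.*

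Forests behave differently. The binomial tree $B_0$ is a single vertex. The tree $B_r$ has a root joined to the roots of $B_0,\dots,B_{r-1}$, so it has $2^r$ vertices. Let $b(G)$ be the largest $r$ such that $G$ contains a subdivision of $B_r$.

**Theorem 2 (Forests).** *Let $0<p<1$, let $G$ be a forest, and put $b=b(G)$. Then*

$$b\ \le\ d_p(G)\ \le\ \min\Big\{\Big(8+\frac4q\Big)\log_2(\nu+1),\ \ (b+1)\Big(2b+6+\frac{\log_2(4b+12)}q\Big)\Big\}.$$

*The upper bound holds for the rank of every solution of (1) or (4).*

Thus the worst forest needs width between $\lfloor\log_2\nu\rfloor$ and $O(q^{-1}\log\nu)$. A family of forests has bounded exact width if and only if $b$ is bounded on it.

Taking all $p_i=2$ in (2) gives a linear network with weight decay, where $p=2/I$.

**Corollary 1 (Depth and Width).** *On outerplanar masks, a two-layer linear network with weight decay attains its infinite-width optimum at width $3$. For every depth $I\ge3$, the worst-case width needed is $\Theta(\sqrt\nu)$. On forests, width $2$ suffices for two layers, while the worst case is $\Theta(\log\nu)$ for every $I\ge3$.*

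The lower bounds are built by adding observations on ever smaller scales. Order the vertices by their time of insertion. A configuration is *nondegenerate* if, at every vertex, the vectors of the earlier neighbors are linearly independent. An instance is *$r$-stable* if all its optimal configurations are nondegenerate and have rank $r$. The empty instance is $0$-stable.

**Lemma 3 (Adding a Light Vertex).** *To an $r$-stable instance add a vertex $v$, joined to old vertices whose vectors are independent in every optimal configuration. Put the datum $\epsilon$ on each new edge. For all small $\epsilon>0$, the new instance is $r$-stable, and every optimal configuration satisfies*

$$x_v=\epsilon\,\Theta^{-1}Y(Y^T\Theta^{-1}Y)^{-1}\mathbf 1, \tag{5}$$

*where the columns of $Y$ are the vectors of the neighbors of $v$. Moreover, consider any open, orthogonally invariant condition on $T$ and the old vectors in $\mathbb R^r$. If it holds in all old optimal configurations, then it holds in all new ones for small $\epsilon$.*

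**Lemma 4 (Forcing a New Direction).** *To an $r$-stable instance add $L\ge1$ disjoint edges $s_js_j'$ with datum $\epsilon$, inserting $s_j'$ before $s_j$. Join each $s_j$, with datum $0$, to $r$ old vertices whose vectors are independent in every optimal configuration. For all small $\epsilon>0$, the new optimal configurations consist exactly of an old optimal configuration and*

$$x_{s_j}=x_{s_j'}=\pm\sqrt\epsilon\,e,$$

*where $e$ is a common unit vector orthogonal to the old span. In particular, the new instance is $(r+1)$-stable.*

Lemma 4 makes the minimizer act like first-fit coloring: a vertex that sees all existing directions opens a new one. Binomial trees are the classical hard case for that algorithm (see Gyárfás and Lehel 1988), and we borrow them from there.

Lemma 3 explains the jump at treewidth two. By (5), a light leaf attached to $u$ points along $\Theta^{-1}x_u$. A single path therefore generates a Krylov sequence, which can display all existing directions to the next new vertex. For $p=1$ the matrix $\Theta$ is the identity, and this effect disappears.

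## 4 Approximation on Matrix Completion

The added singular values in these constructions are very small. The next result shows that they have to be.

**Theorem 3 (Geometric Decay).** *Let $G$ have treewidth at most $k$. Every solution of (1) or (4) satisfies*

$$\sum_{a\ge j}\sigma_a\le(k+1)\sigma_j\qquad\text{for all }j. \tag{6}$$

*For $d\ge k+1$, the minimum of (2) is at most the minimum of (1) multiplied by*

$$1+(k+1)^q\Big(\frac k{k+1}\Big)^{p(d-k-1)}.$$

So treewidth still prescribes a width for any given accuracy, independently of the size of the matrix and of the data. By Theorems 1 and 2, no such width gives exact equivalence.

## 5 Conclusions

We have determined the order of the width that makes the Schatten-$p$ surrogate exact on tree-like masks. It is logarithmic on forests and of square-root order from treewidth two on, although it is constant for the nuclear norm. Our upper bound for forests concerns global minimizers, and we do not know whether its factor $1/(1-p)$ is necessary.

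# Supplementary Material

## Proofs

### Proof of Lemma 1

By (3), the minimum of (2) is the minimum of (1) over matrices of rank at most $d$, and it is attained. So the two minima agree exactly when (1) has a solution of rank at most $d$.

A solution $X$ of (1) solves (4) with data $X$, and every solution of that problem solves (1). This gives one inequality. Conversely, let $X^*$ solve (4) and let $X_\lambda$ solve (1). Comparing their values in (1) shows that $\|X_\lambda\|_{S_p}\le\|X^*\|_{S_p}$ and that the residual tends to zero with $\lambda$. Hence $X_\lambda$ accumulates only at solutions of (4). Lower semicontinuity of the rank gives the other inequality.

If $M_j\to M$, then $X^*+M_j-M$ is feasible for $M_j$. Solutions for $M_j$ are therefore bounded and accumulate only at solutions for $M$. This proves openness.

Finally, pad a solution on $G'$ with zeros and use it as data on $G$. Passing to a submatrix does not increase singular values, so every solution on $G$ restricts to a solution on $G'$. ∎

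### Proof of Lemma 2

Work in the span of $x$, and write $X=AB^T$ with the vectors $x_v$ as rows. Apply (3) with exponents $(2,\,p/q,\,2)$ to

$$X=(A\Theta^{1/2})\,\Theta^{-1}\,(B\Theta^{1/2})^T.$$

This gives $\frac1p\|X\|_{S_p}^p\le\operatorname{tr}\Theta T+\frac qp\operatorname{tr}T^p=\frac1p\Phi(x)$. The SVD configuration has $T=\Sigma$, so it attains equality. The last assertion follows from concavity:

$$\Phi(x')\le\Phi(x)+p\operatorname{tr}\Theta\big(T(x')-T(x)\big).\qquad∎$$

### Proof of Proposition 2

Let $X=U\Sigma V^T$ be a compact SVD. If $r(r+1)/2>N$, some nonzero symmetric $S$ has $W\odot(USV^T)=0$. Near $t=0$, the objective along $X+tUSV^T$ is $\operatorname{tr}(\Sigma+tS)^p$. This is strictly concave, so $t=0$ is not a minimum. ∎

### Proofs of Lemmas 3 and 4

All configurations can be placed in a space of fixed dimension. Since $\Phi\ge(\operatorname{tr}T)^p$, the sublevel sets of $\Phi$ are compact.

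At a nondegenerate configuration spanning $\mathbb R^r$, the map to edge inner products is a submersion, because its linearization can be solved one vertex at a time. Also, $\Phi$ is smooth there. The implicit function theorem gives the following fact.

> **Repair.** A nearby configuration in $\mathbb R^r$ that misses nearby data by $\delta$ can be made feasible in $\mathbb R^r$ while changing $\Phi$ by $O(\delta)$.

Let $\Phi^*$ be the old optimal value. By compactness, it suffices to consider a convergent sequence of new optimal configurations $x$ with $\epsilon\to0$. Rotate them so that $T(x)$ is diagonal with nonincreasing entries.

In both lemmas, an old optimum extends to a feasible configuration of value $\Phi^*+o(1)$. Adding a nonzero vector strictly increases $\Phi$. So in the limit, the old vectors form an old optimal configuration and the new vectors vanish.

Split $x_v=(y_v,z_v)$, where $y_v$ holds the first $r$ coordinates, and put $\theta=\frac12\sum_v|z_v|^2$. Then $\theta\to0$ and

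$$\Phi(x)=\Phi(y)+\Phi(z)\ge\Phi(y)+\theta^p. \tag{7}$$

Below, $c$ and $C$ denote positive constants that are uniform along the sequence.

*Lemma 3.* The limit is nondegenerate for the enlarged graph, and $y$ misses the new data by $O(\theta)$. Repair and optimality give $\Phi(x)\le\Phi(y)+C\theta$. By (7), $\theta^p\le C\theta$, so eventually $\theta=0$.

Thus the rank is $r$. Nondegeneracy and the other open conditions follow from convergence. By Lemma 2, $x_v$ minimizes $x_v^T\Theta x_v$ subject to $Y^Tx_v=\epsilon\mathbf 1$, which gives (5).

*Lemma 4.* The stated configurations have value $\Phi^*+(L\epsilon)^p$. Put

$$\theta_0=\frac12\sum_{v\text{ old}}|z_v|^2,\qquad \eta=\frac12\sum_{v\text{ new}}|y_v|^2 .$$

The old part of $y$ misses the old data by $O(\theta_0)$. By Repair, its value is at least $\Phi^*-C\theta_0$. By concavity, including the new vectors $y_v$ raises the value by at least $p\|T(y)\|_2^{-q}\eta$. (For $r=0$ we simply have $\theta_0=\eta=0$.) With (7), this gives

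$$(L\epsilon)^p\ge\theta^p-C\theta_0+c\eta. \tag{8}$$

The zero data say that $\langle y_{s_j},y_u\rangle=-\langle z_{s_j},z_u\rangle$ for $r$ old vertices $u$. Their vectors $y_u$ converge to a basis, so $|y_{s_j}|\le C\sqrt{\theta\theta_0}$. Summing the data on the edges $s_js_j'$ yields

$$L\epsilon\le(\theta-\theta_0)+C\sqrt{\theta\theta_0\eta}\le\theta-\tfrac12\theta_0+C\theta\eta .$$

In particular $\theta>0$. The tangent bound for $t^p$ at $\theta$ gives

$$(L\epsilon)^p\le\theta^p-\tfrac p2\theta^{-q}\theta_0+C\theta^p\eta .$$

Comparing with (8),

$$\big(\tfrac p2\theta^{-q}-C\big)\theta_0+(c-C\theta^p)\eta\le0 .$$

Since $\theta\to0$, eventually $\theta_0=\eta=0$.

The old and new vectors are now orthogonal, so their values add. The old value is at least $\Phi^*$. The new value is at least $\theta^p\ge(L\epsilon)^p$, with equality only if the new vectors span a line and $x_{s_j}=x_{s_j'}$ for all $j$. This proves the description. The earlier neighbors of $s_j$ are $r$ independent old vertices and $s_j'$, so nondegeneracy follows. ∎

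### Proof of Theorem 1

A graph of treewidth at most $k$ has at most $k\nu$ edges. The upper bound therefore follows from Proposition 2 and Lemma 1.

For the lower bound, put $\ell=k-1$. Call a vector *cyclic* if $T$ has simple spectrum on the span of the configuration and the vector has a nonzero component along every eigenvector. This is an open condition.

We construct $r$-stable instances with a distinguished vertex $u_1$ whose vector is cyclic in every optimal configuration. For $r=1$, take a single edge with positive datum. Three steps take us from $r$ to $r+\ell$.

*Step 1: a path.* Use Lemma 3 to attach a path $u_1u_2\cdots u_{2r-1}$, one vertex at a time. After inserting $u_i$, we maintain two open conditions in every optimal configuration:

- The vector $x_{u_i}$ is cyclic.
- In the list $x_{u_1},\dots,x_{u_i},\Theta^{-1}x_{u_i},\Theta^{-2}x_{u_i},\dots$, the terms in positions $1,3,\dots,2r-1$ are independent.

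For $i=1$, the second condition follows from the first by the Vandermonde determinant. Both persist when $u_{i+1}$ is inserted with a small datum. By (5), $x_{u_{i+1}}$ is a positive multiple of $\Theta^{-1}x_{u_i}$, so both pass to $i+1$. At the end, the vectors of $u_1,u_3,\dots,u_{2r-1}$ form a basis.

*Step 2: new directions.* For $j=1,\dots,\ell$ in turn, apply Lemma 4 with one pair $s_j,s_j'$. Join $s_j$ to $u_1,u_3,\dots,u_{2r-1}$ and to $s_1',\dots,s_{j-1}'$. Choose each datum below all existing positive eigenvalues of $T$, which is possible uniformly by compactness. The instance is now $(r+\ell)$-stable, and $T$ has simple spectrum.

*Step 3: a new cyclic vertex.* Use Lemma 3 to join a vertex $t$ to $u_{2r-1},s_1',\dots,s_\ell'$. Before this insertion, their vectors lie in mutually orthogonal invariant subspaces of $T$, so $Y^T\Theta^{-1}Y$ is diagonal. The vector $\Theta^{-1}Y(Y^T\Theta^{-1}Y)^{-1}\mathbf 1$ is therefore cyclic. This open condition persists, so $x_t$ is cyclic by (5). Take $t$ as the next distinguished vertex.

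The piece just added is bipartite, with the odd $u_i$ and the $s_j'$ on one side. Deleting $s_1,\dots,s_\ell$ leaves a tree, so the piece has treewidth at most $\ell+1=k$. It meets the old graph only at $u_1$. Hence the whole graph is bipartite and has treewidth at most $k$.

Each round adds $2r+2\ell-1$ vertices. After $j$ rounds, the rank is $1+j\ell$ and there are $2+\ell j(j+1)+j$ vertices. By Lemma 2, every solution of (4) has that rank.

Choose the largest $j$ for which the vertex count is at most $\nu$, and pad with isolated vertices. Maximality gives $\nu\le\ell(j+2)^2$. Hence $1+j\ell\ge\sqrt{\ell\nu}-2k$, and Lemma 1 gives the lower bound.

For $\ell=1$, rank $r$ uses $r^2+1$ vertices. Each piece is then a cycle whose chords all start at $s_1$, so the graph is outerplanar. ∎

### Proof of Theorem 2

**Lower bound.** Consider a subdivision of $B_b$. Label an original vertex $a$ if it roots a copy of $B_a$. Give each subdivision vertex the label of the lower end of its edge. Of each path leading down to label $0$, keep only the first edge. An original vertex of label $a\ge1$ then has one pendant neighbor and one child of each label $1,\dots,a-1$.

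We build this tree in stages $a=1,\dots,b$. After stage $a$, the instance will be $a$-stable, and every optimal configuration will satisfy the following open condition.

> There is an orthonormal basis $e_1,\dots,e_a$ such that every vertex of label $c\in\{1,\dots,a\}$ has a nonzero vector whose normalization is at distance less than $1/b$ from $\pm e_c$.

Under this condition, any choice of one vertex of each label gives independent vectors. Indeed, their normalized matrix differs from a signed identity by less than $1$ in Frobenius norm.

At stage $a$, we can therefore insert all original vertices of label $a$, with their pendant neighbors, by one application of Lemma 4. Their vectors lie exactly along a new eigenvector $e_a$ of $T$.

Next insert the subdivision vertices of label $a$ from the bottom up, using Lemma 3. During this process, impose the direction condition also on $\Theta^{-j}x_v$. Here $v$ is any inserted vertex of label $a$, and $j$ ranges from $0$ to the number of insertions remaining in the stage. This stronger condition holds at the start and is open. By (5), it passes to each new leaf.

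After stage $b$, Lemmas 1 and 2 give $d_p(G)\ge b$.

**Upper bound.** We bound the Lagrange multipliers by testing second-order optimality in directions orthogonal to a few vectors. Such tests are familiar from low rank semidefinite programming (Mei et al. 2017). Here they must be extended through subtrees of arbitrary degree. We also use (6), whose proof below is independent of this one.

*Step 1: optimality conditions.* Take a solution of rank $r\ge1$ and its SVD configuration. Then $\Theta=\operatorname{diag}(w_a)$, where $w_a=\sigma_a^{-q}$ is nondecreasing.

Delete all vertices with $x_v=0$. Their data are zero, so the remaining configuration is optimal on the remaining forest. Root each component and put parents before children. The configuration is then nondegenerate, so the constraint gradients are independent.

By Lemma 2, there is a symmetric multiplier matrix $\Lambda$, supported on the edges, with

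$$\Theta x_v=\sum_u\Lambda_{uv}x_u. \tag{9}$$

Call $\xi$ *tangent* if $\langle\xi_u,x_v\rangle+\langle x_u,\xi_v\rangle=0$ on every edge. For every tangent $\xi$,

$$Q(\xi):=\sum_v\xi_v^T\Theta\xi_v-2\sum_{\text{edges }uv}\Lambda_{uv}\langle\xi_u,\xi_v\rangle\ge0. \tag{10}$$

By (9), each $w_a$ is an eigenvalue of $\Lambda$. Let $C_u$ be the subtree rooted at $u$, and let $\rho(u)$ be the operator norm of the principal submatrix $\Lambda[C_u]$. Write $|g|_\pm=|\Theta^{\pm1/2}g|$.

*Step 2: a subtree with small multipliers follows its parent.*

> **Claim.** Let $J$ be a set of coordinates and $w=\min_{a\in J}w_a$. Let $u$ be a child of $v$ with $\rho(u)\le w/4$. Let $g$ be supported on $J$, with $g^T\Theta^{-1}x_v=0$. Then $\xi_v=g$ extends to $C_u$ so that tangency holds on $uv$ and inside $C_u$, and the terms of $Q$ involving $C_u$ sum to at most $-\frac7{16}\Lambda_{uv}^2|g|_-^2$.

To prove this, restrict all vectors to the coordinates in $J$. For $t\in C_u$, let $t^-$ be its parent. Solving (9) on $C_t$ by a Neumann series gives

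$$x_t=\Lambda_{tt^-}\Theta^{-1}(\mathrm{Id}+R_t)\,x_{t^-},\qquad R_t\text{ diagonal},\quad\|R_t\|_2\le\tfrac13. \tag{11}$$

Define

$$\xi_u=\Lambda_{uv}\Theta^{-1}g+\alpha_u\Theta^{-1}x_v,\qquad \xi_t=\alpha_t\Theta^{-1}x_{t^-}\quad(t\ne u),$$

choosing each scalar, from the top down, to enforce tangency on the edge to the parent. If the parent's restricted vector is zero, so is the child's by (11), and we take the scalar to be zero.

At $u$, tangency reads $\alpha_u|x_v|_-^2=-\Lambda_{uv}g^T\Theta^{-1}R_ux_v$. Hence $|\alpha_u|\,|x_v|_-\le\frac13|\Lambda_{uv}|\,|g|_-$. With $\gamma=\Lambda_{uv}^2|g|_-^2$, we obtain

$$|\xi_u|_+^2\le\tfrac{10}9\gamma,\qquad\Lambda_{uv}\langle g,\xi_u\rangle=\gamma .$$

For $t\ne u$, Cauchy–Schwarz and (11) give

$$|\xi_t|_+\le\frac{4|\Lambda_{tt^-}|}{3w}\,|\xi_{t^-}|_+ .$$

The squared multipliers from a vertex of $C_u$ to its children sum to at most $\rho(u)^2\le w^2/16$. So the sum of $|\xi_t|_+^2$ shrinks by a factor of at least $9$ from each generation to the next. It follows that $\sum_{t\in C_u}|\xi_t|_+^2\le\frac54\gamma$.

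The edges inside $C_u$ contribute at most $\rho(u)\sum_t|\xi_t|^2\le\frac5{16}\gamma$. The edge $uv$ contributes $-2\gamma$. The total is at most $-\frac7{16}\gamma$, which proves the claim.

*Step 3: layers and windows.* Fix an integer $\Delta\ge2$. We use a variant of the Horton–Strahler order. Leaves have order $0$. If the largest order among the children of $v$ is $h$, then $v$ has order $h+1$ when at least $\Delta$ children attain $h$, and order $h$ otherwise.

Call a child *minor* if its order is below its parent's. Each vertex has at most $\Delta$ neighbors other than its minor children. If $H$ is the largest order, then by induction the forest contains a subdivided complete $\Delta$-ary tree of depth $H$.

By (6) with $k=1$, each tail sum of the singular values is at most half the preceding one. Thus $\sigma_{j+i}\le2^{1-i}\sigma_j$, and so $w_{j+i}\ge2^{q(i-1)}w_j$. Set

$$P=2\Delta+3+\Big\lceil\frac{\log_2(4\Delta+8)}q\Big\rceil,\qquad a_h=1+hP,\qquad c_h=a_h+2\Delta+2 .$$

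Suppose, for a contradiction, that $r>(H+1)P$. Then for $0\le h\le H$,

$$w_{a_{h+1}}\ge4(\Delta+2)\,w_{c_h}. \tag{12}$$

*Step 4: induction on the order.* We prove that

$$\rho(v)\le(\Delta+2)\,w_{c_h}\quad\text{whenever }v\text{ has order at most }h. \tag{13}$$

Let $J=\{a_h,\dots,c_h\}$, which has $2\Delta+3$ elements, and let $v$ have order $h$. By induction and (12), each minor child $u$ of $v$ has $\rho(u)\le w_{a_h}/4$. For $h=0$ there are no minor children.

Choose a nonzero $g$, supported on $J$, that is orthogonal to $\Theta^{-1}x_v$ and to the vectors of all neighbors of $v$ other than its minor children. Put $\xi_v=g$, extend to the minor subtrees by the claim, and put $\xi=0$ elsewhere. This direction is tangent. By (10),

$$\sum_{u\text{ minor child of }v}\Lambda_{uv}^2\le\frac{16}7\,\frac{|g|_+^2}{|g|_-^2}\le\Big(\frac74w_{c_h}\Big)^2. \tag{14}$$

Now let $v,v'$ be adjacent vertices of order $h$. Their orthogonality requirements number at most $2\Delta+2$, so one nonzero $g$ satisfies them all. Put $\xi_v=g$ and $\xi_{v'}=\pm g$, matching the sign of $\Lambda_{vv'}$, and extend as before. Then (10) gives $0\le2|g|_+^2-2|\Lambda_{vv'}||g|^2$. Hence

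$$|\Lambda_{vv'}|\le w_{c_h}. \tag{15}$$

The edges of $C_v$ fall into three classes, and we bound the corresponding parts of $\Lambda[C_v]$ separately.

- Edges between vertices of order $h$ form a graph of degree at most $\Delta$. By (15), this part has norm at most $\Delta w_{c_h}$.
- Edges from those vertices to their minor children form disjoint stars. By (14), this part has norm at most $\frac74w_{c_h}$.
- The remaining edges lie in disjoint minor subtrees. This part has norm at most $\frac14w_{c_h}$.

Adding the three bounds proves (13).

Apply (13) to the roots. It gives $w_r\le\|\Lambda\|_2\le(\Delta+2)w_{c_H}$. This contradicts (12), since $r\ge a_{H+1}$. Therefore $r\le(H+1)P$.

For $\Delta=2$ we have $2^{H+1}-1\le\nu$, which gives the first bound. For $\Delta=b+1$ we have $H\le b$, because the complete $(b+1)$-ary tree of depth $b+1$ contains $B_{b+1}$. This gives the second bound. ∎

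### Proof of Theorem 3

A solution of (1) solves (4) for its own observed entries, so consider a solution $X$ of (4). Put $\theta_j=\sum_{a\ge j}\sigma_a$. The case $\theta_j=0$ is trivial.

In the SVD configuration, keep the first $j-1$ coordinates. By Proposition 1, replace the others by $k+1$ coordinates with the same lengths and edge inner products. The resulting configuration $x'$ is feasible, and the last $k+1$ diagonal entries of $T(x')$ sum to $\theta_j$. Jensen's inequality gives $\operatorname{tr}T^p\le\sum_aT_{aa}^p$, and hence

$$\Phi(x')\le\sum_{a<j}\sigma_a^p+(k+1)^q\theta_j^p. \tag{16}$$

Optimality of $X$ now gives

$$\theta_j\sigma_j^{-q}\le\sum_{a\ge j}\sigma_a^p\le(k+1)^q\theta_j^p,$$

which is (6). It follows that $\theta_{j+1}\le\frac k{k+1}\theta_j$.

Take $j=d-k$. The matrix represented by $x'$ has rank at most $d$ and the same observed entries as $X$. Since $\theta_1^p\le\|X\|_{S_p}^p$, inequality (16) and Lemma 2 bound its penalty by the stated factor times that of $X$. The loss is unchanged, and (3) completes the proof. ∎
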